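# Sharp Propensity Score Smoothness Requirements for Distributional Nearest Neighbor and Matching Estimators of Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Juergens (2024) estimates conditional average treatment effects by inserting Two-Scale Distributional Nearest Neighbor (TDNN) regressions into a cross-fitted doubly robust score, without any smoothness condition on the propensity score. I determine the worst-case error of this estimator at an interior point, up to constants. The model has $k\ge2$ covariates on a cube, a four times differentiable density and outcome regressions, strict overlap, and a $\gamma$-Hölder propensity score with $0\le\gamma\le3/2$. With a common subsampling scale the best rate is $n^{-(1+2\gamma)/(k+2+4\gamma)}$, so the oracle rate $n^{-4/(k+8)}$ requires three halves of a derivative. Undersmoothing the outcome regressions lowers this requirement to an explicit sharp threshold, equal to $1/9$ when $k=4$. The reason is a cancellation that makes the leading averaged design bias cubic in the oscillation of the propensity score. In the same model, the Abadie–Imbens estimator with a fixed number of matches has worst-case bias of exact order $n^{-\min(2,1+3\gamma)/k}$. One third of a derivative is thus necessary and sufficient for the order $n^{-2/k}$, previously obtained under Lipschitz conditions.

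## 1 Introduction

The TDNN estimator of Demirkaya et al. (2024) weights responses according to their distance ranks. Combining two subsampling scales removes its leading bias and yields the rate $n^{-4/(k+8)}$ for four times differentiable regression functions. Juergens (2024) uses it in both stages of a double machine learning procedure (Chernozhukov et al., 2018) for the conditional average treatment effect (CATE). That draft announces pointwise and simultaneous inference but leaves the statements of the CATE theorems open. Its only assumption on the propensity score $\pi$ is overlap.

This paper asks how accurate the procedure can be. The covariates of the treated have density proportional to $f\pi$, where $f$ is the covariate density. A rough $\pi$ therefore pulls treated neighbors to one side of a point of interest, even when $f$ is constant and the outcome regression is linear. The two-scale correction does not remove this pull. I obtain three results on how much of it survives averaging.

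1. Theorem 4.1 gives matching upper and lower bounds on the error of the CATE estimator, allowing the outcome regressions to be undersmoothed. Corollary 4.2 gives the exact smoothness needed for the oracle rate.
2. Theorem 4.3 characterizes when estimating the nuisance parameters is negligible. Theorem 4.4 constructs a fixed distribution under which, for a common scale below an explicit order, intervals of the usual length have coverage tending to zero along a subsequence.
3. Theorem 5.1 gives the exact worst-case bias of matching with a fixed number of matches, and a lower bound that no fixed signed rank weights can avoid.

The lower bounds concern these estimators, not all estimators. Local polynomial adjustments, as in Holzmann and Meister (2024), avoid design bias but use more than distance ranks.

The closest work on matching is Abadie and Imbens (2006) and Viel, Truquet, and Yamane (2025). The former bound the bias by $n^{-1/k}$ in general and obtain $n^{-2/k}$ under smoothness and support conditions. The latter obtain $n^{-2/k}$ for the average treatment effect on general supports, assuming Lipschitz densities in both arms. Their argument bounds the mean displacement of a match point by point. For $\gamma$-Hölder densities this gives $n^{-(1+\gamma)/k}$. I show that the correct exponent has $3\gamma$ in place of $\gamma$ when $f$ is smooth.

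For doubly robust estimators, Newey and Robins (2018), Kennedy (2023), and McClean et al. (2024) exploit undersmoothing through products of nuisance biases. McGrath and Mukherjee (2022) prove estimator-specific lower bounds for wavelet nuisance estimators. For the estimator studied here, the product of pointwise biases is sharp at a common scale but not in general under undersmoothing. The variance estimation and linearization results of Juergens (2025) and Ritzwoller and Syrgkanis (2026) are complementary and do not determine this bias.

Two ideas come from elsewhere. Signed rank weights are used for bias reduction by Samworth (2012). The cubic estimate in Lemma A.3 is analogous to the commutator estimate of Constantin, E, and Titi (1994) for the Euler equations, where the exponent $1/3$ arises in the same way. Interacting Fourier modes, as in Lemma B.1, are used in that setting by Eyink (1994).

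Sections 2 and 3 introduce the model and the estimator. Sections 4 and 5 state the results, and the appendices contain the proofs.

### 1.1 Notation

Let $|\cdot|$ be the Euclidean norm, $\mathbb B(x,r)$ a ball in $\mathbb R^k$, and $V$ the volume of the unit ball. For a function $h$, let $h_r(x)$ be its average over $\mathbb B(x,r)$ and let $D_zh(x)=h(x+z)-h(x)$. Put $\gamma_1=\min(\gamma,1)$.

The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants that depend neither on $n$ nor on the distribution within the model. The symbol $E_a(z)$ stands for an envelope $Ca^{-k}\exp(-c|z/a|^k)$ whose constants may change from line to line. It absorbs powers of $|z|/a$, and $\int|z|^pE_a(z)\,dz\lesssim a^p$.

## 2 Setup

Fix $k\ge2$, $L\ge2$, $\mathfrak p\in(0,1/2)$, and $\mathcal X=[-1/2,1/2]^k$.

**Assumption 1 (Data Generating Process).** *The observations $Z_i=(X_i,W_i,Y_i)$, $i\le n$, are i.i.d. The covariates have density $f\mathbb 1_{\mathcal X}$, and*
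$$W\mid X\sim\mathrm{Bern}(\pi(X)),\qquad Y=\mu_W(X)+\varepsilon. \tag{2.1}$$
*The error satisfies $\varepsilon\perp\!\!\!\perp W\mid X$, $\mathbb E[\varepsilon\mid X]=0$, and $\mathrm{Var}(\varepsilon\mid X)\le L$.*

**Assumption 2 (Regularity and Overlap).** *The functions $f,\mu_0,\mu_1,\pi$ are defined on $\mathbb R^k$, with $1/L\le f\le L$, $|\mu_w(0)|\le L$, and $\mathfrak p\le\pi\le1-\mathfrak p$. The partial derivatives of $f,\mu_0,\mu_1$ of orders one to four are continuous and bounded by $L$.*

**Assumption 3 (Propensity Score Smoothness).** *If $\gamma=0$, then $\pi$ is measurable. If $0<\gamma\le1$, then $|D_z\pi|\le L|z|^\gamma$. If $1<\gamma\le3/2$, then $|\nabla\pi|\le L$ and $|D_z\nabla\pi|\le L|z|^{\gamma-1}$.*

Denote the resulting family of distributions by $\mathbf Q_\gamma$. The case $\gamma=0$ corresponds to the conditions on $\pi$ in Juergens (2024). The CATE is $\tau=\mu_1-\mu_0$, and the point of interest is the origin. I also write $\pi_1=\pi$ and $\pi_0=1-\pi$.

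## 3 Two-Scale Distributional Nearest Neighbor Estimator

### 3.1 TDNN in Nonparametric Regression

The DNN estimator $\tilde\mu_t(x)$ averages, over all subsamples of size $t$, the response of the observation closest to $x$. Fix a ratio $\varrho\in(0,1)$. The TDNN estimator at scale $t$ is
$$\hat\mu_t=w_1^*\tilde\mu_{\varrho t}+w_2^*\tilde\mu_t,\qquad w_1^*=(1-\varrho^{-2/k})^{-1},\qquad w_2^*=1-w_1^*. \tag{3.1}$$
All subsample sizes and fold sizes are taken to be integers.

### 3.2 TDNN in Heterogeneous Treatment Effect Estimation

The doubly robust score is
$$m(Z;\mu,\pi)=\sum_{w=0}^1(2w-1)\Big[\mu_w(X)+\frac{\mathbb 1(W=w)}{\pi_w(X)}\big(Y-\mu_w(X)\big)\Big]. \tag{3.2}$$

**Definition 1 (TDNN-DML2 Estimator).** *Fix $J\ge2$, and let the scales satisfy $s\to\infty$ and $s\le t\le\mathfrak pn/4$. Split the sample into $J$ equal folds, independently of the data.*

1. *For each fold and arm $w$, estimate $\mu_w$ by TDNN at scale $t$ from the arm-$w$ observations outside the fold. Use zero if there are fewer than $\mathfrak pn/4$ of them.*
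2. *For each fold, estimate $\pi$ by TDNN at scale $s$ from the observations outside the fold. Truncate the result to $[\mathfrak p/2,1-\mathfrak p/2]$.*
3. *Let $K_i$ be the full-sample TDNN weights at the origin at scale $s$. Set $\hat\tau=\sum_iK_i\,m(Z_i;\hat\mu,\hat\pi)$, where each term uses the nuisance estimates of its own fold.*

The choice $t=s$ is the TDNN version of Definition 1 in Juergens (2024), with two conventions added to keep it well defined. The zero convention applies with probability $O(e^{-cn})$. The truncation is needed because TDNN weights can be negative. Choosing $t\gg s$ undersmooths the outcome regressions.

The oracle estimator is $\hat\tau^\circ=\sum_iK_i\,m(Z_i;\mu,\pi)$.

## 4 Limits of Estimation and Inference for the TDNN-DML2 Estimator

### 4.1 Worst-Case Error

Put $a=(Vt)^{-1/k}$ and $b=(Vs)^{-1/k}$. These are the two smoothing radii, and $a\le b$. Let $\sigma=\sqrt{s/n}$ and
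$$\Delta=\begin{cases}a^{1+3\gamma}+a^{2+2\gamma}/b,&0\le\gamma\le1,\\ a^4b^{2\gamma-3},&1<\gamma\le3/2.\end{cases} \tag{4.1}$$

**Theorem 4.1 (Exact Order of the Error).** *For $0\le\gamma\le3/2$ and every sequence of scales allowed in Definition 1,*
$$\sup_{Q\in\mathbf Q_\gamma}\mathbb E|\hat\tau-\tau(0)|\asymp\sigma+b^4+\Delta. \tag{4.2}$$

The first two terms are the error of the oracle, and $\Delta$ is the cost of estimating the nuisance parameters. The lower bound of order $\Delta$ already arises with uniform covariates, $\mu_0=0$, and $\mu_1(x)=x_1$. For $\gamma\le1$, multiplying the pointwise nuisance biases would give $b^\gamma a^{1+\gamma}$. This is of larger order than $\Delta$ whenever $\gamma>0$ and $a/b\to0$.

**Corollary 4.2 (Smoothness Needed for the Oracle Rate).** *Consider the best order of (4.2) over the scales in Definition 1.*

*(i) Subject to $t=s$, it is $n^{-(1+2\gamma)/(k+2+4\gamma)}$. This equals the oracle rate $n^{-4/(k+8)}$ only for $\gamma=3/2$.*

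*(ii) Without that restriction, it is $n^{-r}$, attained with $t\asymp n$, where*
$$r=\begin{cases}\min\Big\{\dfrac4{k+8},\dfrac{1+3\gamma}k,\dfrac{8(1+\gamma)}{5k}\Big\},&\gamma\le1,\\[2ex] \min\Big\{\dfrac4{k+8},\dfrac{16}{(7-2\gamma)k}\Big\},&\gamma>1.\end{cases} \tag{4.3}$$
*The oracle rate is attainable if and only if $\gamma\ge\gamma^*(k)$, where*
$$\gamma^*(k)=\begin{cases}0,&k=2,\\ (3k-8)/(3k+24),&3\le k\le10,\\ (3k-16)/(2k+16),&11\le k\le32,\\ 3/2-16/k,&k>32.\end{cases} \tag{4.4}$$

Under overlap alone, a common scale thus gives $n^{-1/(k+2)}$, the rate usually associated with Lipschitz regression functions.

### 4.2 Consequences for Inference

Inference for a double machine learning estimator is usually justified by showing that it is first-order equivalent to its oracle.

**Theorem 4.3 (Oracle Equivalence).** *Let $0<\gamma\le3/2$, $t=o(n)$, and $b^4=o(\sigma)$. Then*
$$\sup_{Q\in\mathbf Q_\gamma}\mathbb E|\hat\tau-\hat\tau^\circ|=o(\sigma)\quad\text{if and only if}\quad\Delta=o(\sigma). \tag{4.5}$$

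The obstruction does not require distributions that change with the sample size.

**Theorem 4.4 (Undercoverage at a Fixed Distribution).** *Let $0\le\gamma<3/2$ and $t=s\to\infty$, with $s=o(n^{k/(k+2+4\gamma)})$. There is a fixed $Q\in\mathbf Q_\gamma$, with uniform covariates, linear outcome regressions, and standard normal errors, such that*
$$\liminf_{n\to\infty}Q\big(|\hat\tau-\tau(0)|\le\hat h_n\big)=0 \tag{4.6}$$
*for every sequence of half-widths $\hat h_n=o_p(s^{-(1+2\gamma)/k})$.*

This includes all half-widths of the usual order $\sqrt{s/n}$. It also applies to any simultaneous band centered at the estimator whose half-width at the origin satisfies the stated bound.

## 5 Application to Matching Estimators

Fix $M$ and real weights $\omega_1,\dots,\omega_M$ that sum to one. Let $Y_{i,j}$ be the response of the $j$-th nearest neighbor of $X_i$ in the opposite arm. For a fixed weight function $\varphi$, estimate $\theta=\mathbb E[\varphi(X)\tau(X)]$ by
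$$\hat\theta=\frac1n\sum_{i=1}^n\varphi(X_i)(2W_i-1)\Big(Y_i-\sum_{j=1}^M\omega_jY_{i,j}\Big), \tag{5.1}$$
with $\hat\theta=0$ if an arm has fewer than $M$ units. The estimator of Abadie and Imbens (2006) has $\varphi=1$ and $\omega_j=1/M$. Define
$$\mathfrak m_2=\sum_{j=1}^M\omega_j\frac{\Gamma(j+2/k)}{\Gamma(j)},\qquad \beta_n=\sup_{Q\in\mathbf Q_\gamma}|\mathbb E\hat\theta-\theta|. \tag{5.2}$$
The condition $\mathfrak m_2=0$ is the analogue of the two-scale correction. It holds, for example, for $(\omega_1,\omega_2)=(1+k/2,-k/2)$.

**Theorem 5.1 (Exact Order of the Matching Bias).**

*(i) If $\varphi=1$ and $\mathfrak m_2\ne0$, then for $0\le\gamma\le3/2$,*
$$\beta_n\asymp n^{-\min(2,1+3\gamma)/k}. \tag{5.3}$$

*(ii) Let $\varphi\ge0$ be nonzero, twice continuously differentiable, and compactly supported in the interior of $\mathcal X$. For every choice of weights and $0\le\gamma<1$, we have $\beta_n\gtrsim n^{-(1+3\gamma)/k}$. If $\mathfrak m_2=0$, then $\beta_n\lesssim n^{-(1+3\gamma)/k}$ for $0\le\gamma\le1$.*

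With three covariates, the Abadie–Imbens estimator therefore has bias $o(n^{-1/2})$ uniformly over $\mathbf Q_\gamma$ if and only if $\gamma>1/6$. In part (ii), with $\mathfrak m_2=0$ and $k\le7$, the corresponding condition is $\gamma>(k-2)/6$.

**Remark 1 (Source of the Cubic Term).** Replace $Y_i$ in (5.1) by the weighted response of its neighbors within its own arm, leaving unit $i$ out. For $\varphi=1$, the bias is then $O(n^{-2/k})$ uniformly over all continuous $\pi$ in $\mathbf Q_0$. The cubic term is thus caused by retaining each unit's own outcome. The proof is in Appendix D.

## 6 Conclusion

The TDNN-DML2 estimator needs a smoothness condition on the propensity score, and the sharp condition depends strongly on tuning. Three halves of a derivative are required at a common scale, while much less suffices in moderate dimensions when the outcome regressions are undersmoothed. The CATE results keep the propensity score at the second-stage scale and do not cover an independent third scale. The matching results concern the bias with a fixed number of matches.

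## References

Abadie, A. and G. W. Imbens (2006). "Large Sample Properties of Matching Estimators for Average Treatment Effects". *Econometrica* 74, 235–267.

Chernozhukov, V. et al. (2018). "Double/debiased machine learning for treatment and structural parameters". *The Econometrics Journal* 21, C1–C68.

Constantin, P., W. E, and E. S. Titi (1994). "Onsager's conjecture on the energy conservation for solutions of Euler's equation". *Communications in Mathematical Physics* 165, 207–209.

Demirkaya, E. et al. (2024). "Optimal Nonparametric Inference with Two-Scale Distributional Nearest Neighbors". *Journal of the American Statistical Association* 119, 297–307.

Efron, B. and C. Stein (1981). "The Jackknife Estimate of Variance". *The Annals of Statistics* 9, 586–596.

Eyink, G. L. (1994). "Energy dissipation without viscosity in ideal hydrodynamics I". *Physica D* 78, 222–240.

Hoeffding, W. (1948). "A Class of Statistics with Asymptotically Normal Distribution". *The Annals of Mathematical Statistics* 19, 293–325.

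Holzmann, H. and A. Meister (2024). *Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations*. arXiv:2407.08494.

Juergens, J. R. (2024). *Simultaneous Inference for Conditional Average Treatment Effects using Distributional Nearest Neighbor Estimation*. Draft of November 21.

Juergens, J. R. (2025). *Jackknife Variance Estimation for Hájek-Dominated Generalized U-Statistics*. arXiv:2509.12356.

Kennedy, E. H. (2023). "Towards optimal doubly robust estimation of heterogeneous causal effects". *Electronic Journal of Statistics* 17, 3008–3049.

McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2024). *Double Cross-fit Doubly Robust Estimators: Beyond Series Regression*. arXiv:2403.15175.

McGrath, S. and R. Mukherjee (2022). *On Undersmoothing and Sample Splitting for Estimating a Doubly Robust Functional*. arXiv:2212.14857.

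Newey, W. K. and J. M. Robins (2018). *Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation*. arXiv:1801.09138.

Ritzwoller, D. M. and V. Syrgkanis (2026). *Order-Explicit Linearization of High-Dimensional U-Statistics*. arXiv:2405.07860.

Samworth, R. J. (2012). "Optimal weighted nearest neighbour classifiers". *The Annals of Statistics* 40, 2733–2763.

Viel, S., L. Truquet, and I. Yamane (2025). *Convergence rate for Nearest Neighbour matching: geometry of the domain and higher-order regularity*. arXiv:2504.21633.

## A The Bias of a Rank-Weighted Estimator

### A.1 Integral Representation

A *profile* is a smooth function $g$ on $[0,\infty)$ with $g(0)=1$ such that $g$ and each of its derivatives decay exponentially. Put $\mathfrak m_p=-\int_0^\infty y^{p/k}g'(y)\,dy$. Two profiles are needed.

- For TDNN, $g(y)=w_1^*e^{-\varrho y}+w_2^*e^{-y}$. Here $\mathfrak m_2=0$ and $\mathfrak m_4=-\Gamma(1+4/k)\varrho^{-2/k}\ne0$.
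- For matching, $g(y)=\sum_j\omega_jP(\mathrm{Poisson}(y)<j)$. Here $\mathfrak m_2$ agrees with (5.2).

Let $\mu$ be as in Assumption 2. Let $\lambda$ be bounded away from zero and infinity on $\mathbb R^k$, with $|D_z\lambda|\lesssim|z|^{\gamma_1}$. For $a=(Vt)^{-1/k}$, define
$$B(x)=\int D_z\mu(x)\,\lambda(x+z)R(x,|z|)\,dz,\qquad R(x,r)=-t\,g'\big((r/a)^k\lambda_r(x)\big). \tag{A.1}$$

Let $B_n(x)$ be the finite-sample counterpart. For TDNN, it is the bias at scale $t$ when the covariates have density $\lambda\mathbb 1_{\mathcal X}$. For matching, it is the expectation of $\sum_j\omega_j(\mu(X_{(j)})-\mu(x))$, where $X_{(j)}$ is the $j$-th nearest arm-$w$ unit among $n-1$ observations and missing terms are omitted. In that case $\lambda=f\pi_w$ and $t=n$. Let $d(x)$ be the distance from $x$ to $\partial\mathcal X$.

**Lemma A.1 (Poisson Approximation).** *For $x\in\mathcal X$, $B_n(x)$ is the integral in (A.1) over $x+z\in\mathcal X$, with $R$ replaced by a kernel $R_n$. This kernel satisfies $|R_n|\le E_a$, and $|R_n-R|\le a^kE_a$ for $|z|\le d(x)$. Moreover,*
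$$|B(x)|\lesssim a^{1+\gamma_1},\qquad|B_n(x)-B(x)|\lesssim a^{k+1+\gamma_1}+a\,e^{-c(d(x)/a)^k}. \tag{A.2}$$
*The first bound holds on all of $\mathbb R^k$.*

*Proof.* Let $\Lambda=\int_{\mathbb B(x,|z|)\cap\mathcal X}\lambda$. Then $\Lambda\gtrsim|z|^k$ for $x+z\in\mathcal X$, and $t\Lambda=|z/a|^k\lambda_{|z|}(x)$ for $|z|\le d(x)$.

The nearest of $t$ observations has density $\lambda(x+z)\,t(1-\Lambda)^{t-1}$. The $j$-th match has density
$$\lambda(x+z)(n-1)\binom{n-2}{j-1}\Lambda^{j-1}(1-\Lambda)^{n-1-j}.$$
For fixed $i$, the inequality $0\le e^{-\Lambda}-(1-\Lambda)\le\Lambda^2/2$ gives $|(1-\Lambda)^{t-i}-e^{-t\Lambda}|\lesssim t^{-1}e^{-t\Lambda/2}$. This proves the kernel bounds.

Next,
$$D_z\mu(x)\lambda(x+z)=\lambda(x)\nabla\mu(x)\cdot z+O(|z|^{1+\gamma_1}+|z|^2).$$
The first term integrates to zero against any radial kernel. Apply this to $R$, and to $R_n-R$ on $|z|\le d(x)$. On $|z|>d(x)$, bound both integrands by $|z|E_a(z)$. ∎

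### A.2 The Mean Displacement Is a Gradient

Let $U_j(x)=\int z^{\otimes j}\lambda(x+z)R(x,|z|)\,dz$. Taylor's theorem gives
$$B=\sum_{j=1}^3\frac1{j!}\nabla^j\mu\cdot U_j+O(a^4). \tag{A.3}$$
By oddness, $U_3=O(a^{3+\gamma_1})$. With $R_0(\ell,z)=-tg'(|z/a|^k\ell)$, we also have
$$\lambda(x+z)R(x,|z|)=\lambda R_0+R_0D_z\lambda+\lambda\,\partial_\ell R_0\,(\lambda_{|z|}-\lambda)+O(|z|^{2\gamma_1}E_a), \tag{A.4}$$
where the right side is evaluated at $x$ and $\ell=\lambda(x)$. The first term contributes $k^{-1}\mathfrak m_2a^2\lambda^{-2/k}I$ to $U_2$. The others contribute $O(a^{2+\gamma_1})$.

Now suppose that $\lambda$ is continuous, and let $\vartheta$ be uniform on the unit sphere. The divergence theorem gives
$$\nabla\lambda_r(x)=\frac kr\,\mathbb E[D_{r\vartheta}\lambda(x)\,\vartheta]=O(r^{\gamma_1-1}). \tag{A.5}$$
Put $H_r(\ell)=g((r/a)^k\ell)$. Polar coordinates and a change of variables yield
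$$U_1(x)=-\int_0^\infty r\,\nabla_x\big[H_r(\lambda_r(x))\big]\,dr,\qquad\int_0^\infty rH_r(\ell)\,dr=\tfrac12\mathfrak m_2a^2\ell^{-2/k}. \tag{A.6}$$
On the range of $\lambda$, the function $H_r$ and its first three derivatives are bounded by $\epsilon(r)=C\exp(-c(r/a)^k)$.

### A.3 Cancellation under Averaging

In this subsection $0\le\gamma\le1$ and $\lambda$ is continuous. Define
$$\|h\|_*=\|h\|_1+\sup_{z\ne0}|z|^{-\gamma}\|D_zh\|_1.$$
Multiplication by a bounded $\gamma$-Hölder function is a bounded operation in this norm.

**Lemma A.2 (Two Symmetry Bounds).** *Let $\nu$ be a probability measure on $\mathbb B(0,r)$ that is symmetric under $z\mapsto-z$. For any integrable function $h$ and any vector field $A\in W^{1,1}$,*
$$\Big|\int h\,(\nu*\lambda-\lambda)\Big|\lesssim\|h\|_*r^{2\gamma},\qquad\Big|\int(\lambda_r-\lambda)\,A\cdot\nabla\lambda_r\Big|\lesssim\|\nabla A\|_1r^{2\gamma}. \tag{A.7}$$

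*Proof.* The first bound follows from the identity
$$\int h\,(\nu*\lambda-\lambda)=-\frac12\iint D_zh\,D_z\lambda\,dx\,\nu(dz). \tag{A.8}$$

For the second, let $z$ be uniform on $\mathbb B(0,r)$ and independent of $\vartheta$, and put $y=r\vartheta$. By (A.5),
$$(\lambda_r-\lambda)\nabla\lambda_r=(k/r)\,\mathbb E[D_z\lambda\,D_y\lambda\,\vartheta].$$
Let $S_v(x)=(\lambda(x+v/2)-\lambda(x-v/2))^2$, which is even in $v$. Then
$$2D_z\lambda(x)D_y\lambda(x)=S_z(x+\tfrac z2)+S_y(x+\tfrac y2)-S_{z-y}(x+\tfrac{z+y}2).$$
Each $S$ is $O(r^{2\gamma})$. Removing the three shifts therefore changes the integral against $A$ by $O(r^{1+2\gamma}\|\nabla A\|_1)$. The unshifted expression is invariant under $(z,\vartheta)\mapsto(-z,-\vartheta)$, so its product with $\vartheta$ has mean zero. Multiplying the error by $k/r$ proves the claim. ∎

**Lemma A.3 (Averaged Bias).** *Let $e=\phi_0+\phi_1\lambda$ with $\phi_0,\phi_1\in W^{1,1}$.*

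*(a) If $\|\phi_j\|_1+\|\nabla\phi_j\|_1\lesssim1$ for $j=0,1$, then $|\int eB|\lesssim a^2+\|\phi_1\|_1a^{1+3\gamma}$.*

*(b) Let $\mathfrak m_2=0$ and $a\le b\le1$. Suppose that*
$$\|\phi_j\|_1+b\|\nabla\phi_j\|_1\lesssim1\quad(j=0,1),\qquad\|e\|_*+b\|\nabla\phi_0+\lambda\nabla\phi_1\|_*\lesssim1. \tag{A.9}$$
*Then $|\int eB|\lesssim a^{1+3\gamma}+a^{2+2\gamma}/b$.*

*Proof.* In case (a), put $b=1$. The terms of (A.3) other than the first then contribute $O(a^2)$.

In case (b), these terms contribute $O(a^{2+2\gamma})$. This is immediate for $U_3$ and the remainder, since $\gamma\le1$. For $U_2$, insert (A.4). Its first term integrates to zero. Since $z^{\otimes2}R_0$ is even in $z$, we may replace $D_z\lambda$ by $(D_z\lambda+D_{-z}\lambda)/2$. For fixed $z$, both linear terms are then covered by the first bound in (A.7), with $\|h\|_*\le|z|^2E_a(z)$. Integration over $z$ gives the claim.

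It remains to treat $U_1$. Write $e=(\phi_0+\phi_1\lambda_r)+\phi_1(\lambda-\lambda_r)$. By (A.6),
$$\int e\,\nabla\mu\cdot U_1=-\int_0^\infty r\,(I_r+I_r')\,dr,$$
where
$$I_r=\int(\phi_0+\phi_1\lambda_r)\nabla\mu\cdot\nabla[H_r(\lambda_r)],\qquad I_r'=\int(\lambda-\lambda_r)A\cdot\nabla\lambda_r,$$
and $A=\phi_1H_r'(\lambda_r)\nabla\mu$.

By (A.5), $\|\nabla A\|_1\lesssim\epsilon(r)(b^{-1}+\|\phi_1\|_1r^{\gamma-1})$. The second bound in (A.7) gives
$$\int_0^\infty r|I_r'|\,dr\lesssim a^{2+2\gamma}/b+\|\phi_1\|_1a^{1+3\gamma}. \tag{A.10}$$

For $I_r$, put $\tilde H_r(\ell)=\int_{\inf\lambda}^\ell yH_r'(y)\,dy$ and $d_j=\operatorname{div}(\phi_j\nabla\mu)$. Then $\|d_j\|_1\lesssim1/b$, and integration by parts gives
$$I_r=-\int\big[d_0H_r(\lambda_r)+d_1\tilde H_r(\lambda_r)\big].$$
In case (a), $|I_r|\lesssim\epsilon(r)$, which contributes $O(a^2)$.

In case (b), expand around $\lambda$:
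$$-I_r=\int\big[d_0H_r(\lambda)+d_1\tilde H_r(\lambda)\big]+\int(d_0+\lambda d_1)H_r'(\lambda)(\lambda_r-\lambda)+O(\epsilon(r)r^{2\gamma}/b).$$
The first term vanishes after integration against $r\,dr$, by (A.6) and $\mathfrak m_2=0$. In the second,
$$d_0+\lambda d_1=(\nabla\phi_0+\lambda\nabla\phi_1)\cdot\nabla\mu+e\operatorname{tr}\nabla^2\mu$$
has $*$-norm $O(1/b)$. By (A.7), that term is also $O(\epsilon(r)r^{2\gamma}/b)$. Integration against $r\,dr$ completes the proof. ∎

## B Useful Results on Oscillating Designs

Let $\mu(x)=x_1$ and $\lambda=\lambda_*(1+u)$, where $\lambda_*\asymp1$ is a constant and $u$ is continuous with $\|u\|_\infty\le2\delta\le1/2$. Put $\bar a=a\lambda_*^{-1/k}$. Expanding (A.6) and using $|\nabla u_r|\lesssim\delta/r$ gives
$$B=B_1+B_2+O(a\delta^3),\qquad B_1=O(a\delta),\qquad B_2=O(a\delta^2), \tag{B.1}$$
where
$$B_1=-\int_0^\infty r(r/\bar a)^kg'\big((r/\bar a)^k\big)\,\partial_1u_r\,dr,\qquad B_2=-\int_0^\infty r(r/\bar a)^{2k}g''\big((r/\bar a)^k\big)\,u_r\partial_1u_r\,dr.$$

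Let $\chi(y)$ be the average of $\cos(yx_1)$ over the unit ball. Then $\chi(y)=1-y^2/(2k+4)+O(y^4)$ and $|\chi(y)|\lesssim1/|y|$. Averaging over a ball of radius $r$ multiplies a wave of frequency $\xi$ by $\chi(\xi r)$. The linear map $u\mapsto B_1$ therefore acts by
$$\cos\xi x_1\mapsto\bar a\,q(\bar a\xi)\sin\xi x_1,\qquad\sin\xi x_1\mapsto-\bar a\,q(\bar a\xi)\cos\xi x_1, \tag{B.2}$$
where $q(y)=y\int_0^\infty\rho^{k+1}g'(\rho^k)\chi(y\rho)\,d\rho$. Write $\langle\cdot\rangle$ for the mean over a period.

**Lemma B.1 (Drift of an Asymmetric Wave).** *For every profile there is a $y_1>0$ with the following property. Let $u=\delta(\cos\xi x_1+\sin2\xi x_1)$, with $\delta$ sufficiently small and $\bar a\xi$ sufficiently close to $y_1$. Then $B$ is a periodic function of $x_1$, with $\langle B\rangle=0$ and $|\langle uB\rangle|\gtrsim a\delta^3$.*

*Proof.* By (A.6), $B$ is the derivative of a periodic function, so $\langle B\rangle=0$. By (B.2), $\langle uB_1\rangle=0$. Multiplying out the trigonometric polynomials gives
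$$\langle u\,u_r\partial_1u_r\rangle=-\tfrac12\langle u_r^2\,\partial_1u\rangle=-\tfrac14\delta^3\xi\,\Upsilon(\xi r),\qquad\Upsilon(y)=\chi(y)\big(\chi(y)-\chi(2y)\big).$$
Hence
$$\langle uB\rangle=\tfrac14\bar a^2\xi\,\delta^3\,T(\bar a\xi)+O(a\delta^4),\qquad T(y)=\int_0^\infty\rho^{2k+1}g''(\rho^k)\Upsilon(y\rho)\,d\rho.$$

Since $T$ is continuous, it suffices to show that $T\not\equiv0$. We have $|\Upsilon(y)|\lesssim\min(y^2,y^{-2})$. For complex $p$ with $|\operatorname{Re}p|<2$, Fubini's theorem gives
$$\int_0^\infty T(y)y^{-p-1}dy=\int_0^\infty\rho^{2k+1+p}g''(\rho^k)\,d\rho\ \int_0^\infty\Upsilon(y)y^{-p-1}dy.$$
Both factors are analytic in this strip. Neither vanishes identically, because the Mellin transform is injective, $g''\not\equiv0$, and $\Upsilon(y)\sim3y^2/(2k+4)$ at zero. Their product is therefore not identically zero. ∎

## C Proofs for Results in Section 4

Here $g$ is the TDNN profile. Let $R^f$ be the kernel in (A.1) for the density $f$ and scale $s$. Define
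$$\kappa(x)=R^f(0,|x|),\qquad\bar h(x)=\int h(x+z)f(x+z)R^f(x,|z|)\,dz.$$
The map $h\mapsto\bar h$ preserves constants, so $|\bar\pi-\pi|\lesssim b^{\gamma_1}$.

Let $B^w$ be (A.1) with $\mu=\mu_w$ and $\lambda=f\pi_w/c_w$, where $c_w=Q(W=w)$. Put
$$e_w=\kappa f\,(1-\pi_w/\bar\pi_w),\qquad\mathfrak B=\int e_1B^1-\int e_0B^0. \tag{C.1}$$
In (C.1), $\bar\pi_w$ is truncated to $[\mathfrak p/2,1-\mathfrak p/2]$. The truncation is inactive if $\gamma>0$ and $n$ is large, or if $\pi$ is uniformly close to $1/2$.

I use two standard inequalities. A U-statistic of order $t$ on $N$ i.i.d. observations has variance at most $t/N$ times that of its kernel (Hoeffding, 1948). If $h$ is a function of independent variables and $h^{(j)}$ does not depend on the $j$-th of them, then $\mathrm{Var}\,h\le\sum_j\mathbb E(h-h^{(j)})^2$ (Efron and Stein, 1981).

### C.1 Reduction to a Deterministic Bias

**Lemma C.1 (Expansion).** *Uniformly over $\mathbf Q_\gamma$,*
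$$\mathbb E|\hat\tau-\hat\tau^\circ-\mathfrak B|\lesssim\sigma\big(b^{\gamma_1}+\sqrt{t/n}\big)+b^4+a^{2+2\gamma_1}. \tag{C.2}$$

*Proof.* A subscript $n$ denotes the quantities above computed on $\mathcal X$ with the finite-sample kernels of Lemma A.1. In particular, $\kappa_n(X_i)=n\mathbb E[K_i\mid X_i]$, and $\bar\pi_n$ is the truncation of the mean of the untruncated propensity estimate.

On $|x|\le1/4$, Lemma A.1 gives $|\kappa_n-\kappa|\le b^kE_b$ and $|\bar\pi_n-\bar\pi|\lesssim b^k$. The complement contributes $O(e^{-cs})$ to (C.1). Together with (A.2) and $k\ge2$, this yields
$$|\mathfrak B_n-\mathfrak B|\lesssim b^2a^{1+\gamma_1}+e^{-cs}\lesssim b^4+a^{2+2\gamma_1}.$$

Given $X_i$, a DNN weight at scale $s$ is $s/n$ times a U-statistic of order $s-1$. Its kernel is an indicator with mean at most $Ce^{-cs|X_i|^k}$. Given the arm size, $\hat\mu_w(x)$ is a combination of two U-statistics with bias $B_n^w(x)=O(a)$, unless the zero convention applies. Hoeffding's bound therefore gives
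$$\begin{gathered}\mathbb E[(nK_i-\kappa_n(X_i))^2\mid X_i]\le\sigma^2E_b(X_i)^2,\qquad\mathbb E(\hat\pi-\bar\pi_n)^2(x)\lesssim\sigma^2,\\ \mathbb E(\hat\mu_w-\mu_w)^2(x)\lesssim\alpha^2:=a^2+t/n.\end{gathered} \tag{C.3}$$

Fix $w$ and put $A_i=\mathbb 1(W_i=w)$. Up to sign, arm $w$ contributes
$$\sum_iK_iA_i\varepsilon_i\Big(\frac1{\hat\pi_w}-\frac1{\pi_w}\Big)+\sum_iK_i\Big(1-\frac{A_i}{\hat\pi_w}\Big)(\hat\mu_w-\mu_w) \tag{C.4}$$
to $\hat\tau-\hat\tau^\circ$, with all functions evaluated at $X_i$. The terms of the first sum are orthogonal given all covariates and treatments. By (C.3), its second moment is $O(\sigma^2(\sigma^2+b^{2\gamma_1}))$.

In the second sum, replace $K_i$ by $\kappa_n(X_i)/n$ and then $\hat\pi_w$ by $\bar\pi_{w,n}$. By (C.3) and the Cauchy–Schwarz inequality given $X_i$, each replacement costs $O(\sigma\alpha)$ in $L^1$. Given its training sample, the sum over one fold now has independent terms. Its expected conditional variance is $O(\sigma^2\alpha^2)$, and its conditional mean is
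$$J^{-1}\int e_{w,n}(\hat\mu_w-\mu_w). \tag{C.5}$$

Condition on an arm size of at least $\mathfrak pn/4$. The opposite event contributes $O(e^{-cn})$. Then (C.5) has mean $J^{-1}\int e_{w,n}B_n^w$ and is a combination of two U-statistics. The one of order $t$ has kernel
$$h=\int e_{w,n}(x)\big(Y_{\mathrm{NN}}(x)-\mu_w(x)\big)\,dx,$$
where $Y_{\mathrm{NN}}(x)$ is the response of the nearest of the $t$ observations.

Deleting observation $j$ changes the integrand only on its Voronoi cell $\mathcal V_j$. The responses have bounded conditional second moments, so the Efron–Stein and Minkowski inequalities give
$$\mathrm{Var}\,h\lesssim\sum_j\mathbb E\Big(\int_{\mathcal V_j}|e_{w,n}|\Big)^2\lesssim\iint|e_{w,n}(x)e_{w,n}(y)|\,e^{-ct|x-y|^k}dx\,dy\lesssim\frac{\|e_{w,n}\|_2^2}t.$$
The middle step holds because two points in the same cell cannot both be within less than $|x-y|/2$ of the sample. The order $\varrho t$ is treated identically. Since $\|e_{w,n}\|_2^2\lesssim sb^{2\gamma_1}$, the variance of (C.5) is $O(\sigma^2b^{2\gamma_1})$. Summing over folds and arms proves the lemma. ∎

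**Lemma C.2 (The Oracle).** *Uniformly over $\mathbf Q_\gamma$, we have $\mathrm{Var}\,\hat\tau^\circ\lesssim\sigma^2$ and $|\mathbb E\hat\tau^\circ-\tau(0)|\lesssim b^4$. If $f=1$ and $\tau=c|x|^4$ on $\mathcal X$, the bias is $c\,\mathfrak m_4b^4(1+o(1))$.*

*Proof.* The variance bound is Hoeffding's. The bias is that of a TDNN regression of $\tau$, as in Demirkaya et al. (2024). I verify that it is uniform.

By (A.2) with $\lambda=f$, the bias equals $\int\kappa f\,(\tau-\tau(0))+O(b^{k+2})$. The spherical average of $f\,(\tau-\tau(0))$ at radius $r$ is a bounded multiple of $r^2$ plus $O(r^4+r^5)$. Since $f_r(0)=f(0)+O(r^2)$,
$$\kappa(x)=-sg'\big(|x/b|^kf(0)\big)+O(|x|^2E_b).$$
The first term integrates to zero against $|x|^2$, because $\mathfrak m_2=0$. This gives the bound $O(b^4)$. The last claim follows from the kernel bounds in Lemma A.1 and $\int\kappa|x|^4=\mathfrak m_4b^4$ for $f=1$. ∎

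### C.2 Upper Bound on the Bias

**Lemma C.3.** *Uniformly over $\mathbf Q_\gamma$, we have $|\mathfrak B|\lesssim\Delta+b^4$.*

*Proof.* The two arms are symmetric, so consider $w=1$ and drop the index. For $\gamma=0$, the claim follows from $|B|\lesssim a$.

For $\gamma>0$, some regularity of the smoothing kernel is needed. Since $k\ge2$, the function $(x,z)\mapsto|z|^kf_{|z|}(x)$ has a locally Lipschitz gradient. Its derivatives of order $j\le2$ are $O(|z|^{k-j}+|z|^k)$. Consequently,
$$|\nabla^j\kappa|\le b^{-j}E_b,\qquad|\nabla_x^jR^f(x,|y-x|)|\le b^{-j}E_b(y-x),\qquad j\le2. \tag{C.6}$$

*Case $0<\gamma\le1$.* Apply Lemma A.3(b) with $\phi_0=\kappa f$ and $\phi_1=-c_1\kappa/\bar\pi$. Because smoothing preserves constants, (C.6) gives $|\nabla^j\bar\pi|\lesssim b^{\gamma-j}$ for $j=1,2$. This proves the first condition in (A.9).

For the second condition, write
$$e=\kappa G_1,\qquad b(\nabla\phi_0+\lambda\nabla\phi_1)=(b\nabla\kappa)G_1+\kappa G_2,$$
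where $G_1=f(1-\pi/\bar\pi)$ and $G_2=b(\nabla f+f\pi\nabla\bar\pi/\bar\pi^2)$. Both satisfy $|G_j|\lesssim b^\gamma$. They also satisfy $|D_zG_j|\lesssim|z|^\gamma$, by the derivative bounds when $|z|\le b$ and by the supremum bound otherwise. Finally, $\|D_zh\|_1\lesssim(|z|/b)^\gamma$ for $h=\kappa$ and $h=b\nabla\kappa$. This proves (A.9).

*Case $1<\gamma\le3/2$.* Let $v(x)=\pi(x)-\pi(0)-\nabla\pi(0)\cdot x$. Then $|v|\lesssim|x|^\gamma$, $|\nabla v|\lesssim\min(1,|x|^{\gamma-1})$, and
$$\nabla\lambda(x)=\nabla\lambda(0)+c_1^{-1}f(0)\nabla v(x)+O(|x|).$$
By (A.3) and (A.4), $B=\nabla\mu\cdot U_1+O(a^3)$. In (A.6), replace $H_r'(\lambda_r(x))$ by $H_r'(\lambda(0))$, at a cost of $O(\epsilon(r)(|x|+r))$. Since $\int rH_r'(\lambda(0))\,dr=0$, terms that do not depend on $r$ may then be subtracted from $\nabla\lambda_r$. With $\partial=\nabla\mu(0)\cdot\nabla$, this gives
$$B(x)=-\frac{f(0)}{c_1}\int_0^\infty rH_r'(\lambda(0))\,\partial(v_r-v)(x)\,dr+O(a^2(a+|x|)).$$

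By the first bound in (A.2), smoothing changes the affine part of $\pi$ by $O(b^2)$. As $|\bar\pi-\pi|\lesssim b$, it follows that
$$e=\frac{f(0)}{\pi(0)}\kappa\,(\bar v-v)+O(b^2E_b).$$
Using $|B|\lesssim a^2$ and $|\bar v-v|\lesssim b$, we obtain
$$\Big|\int eB\Big|\lesssim\int_0^\infty r\epsilon(r)|N_r|\,dr+a^2b^2,\qquad N_r=\int\kappa(\bar v-v)\,\partial(v_r-v). \tag{C.7}$$

Put $h=\partial(\kappa\bar v)-v\,\partial\kappa$. By (C.6), $|\nabla h|\le b^{\gamma-2}E_b$. Integrate by parts and apply (A.8), with $z$ uniform on $\mathbb B(0,r)$. This gives
$$2N_r=\mathbb E\int D_z(h-\kappa\,\partial v)\,D_zv.$$
Now use $D_z(\kappa\,\partial v)=\kappa\,\partial D_zv+D_z\kappa\,\partial v(\cdot+z)$ and integrate by parts once more:
$$2N_r=\mathbb E\int\Big[D_zh\,D_zv+\tfrac12\partial\kappa\,(D_zv)^2-D_z\kappa\,\partial v(\cdot+z)\,D_zv\Big].$$
Since $|D_zv(x)|\lesssim r(|x|+r)^{\gamma-1}$, each term is $O(r^2b^{2\gamma-3}(1+r/b))$. Thus (C.7) is $O(a^4b^{2\gamma-3}+b^4)$. ∎

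### C.3 Lower Bound on the Bias

**Lemma C.4.** *We have $\sup_{Q\in\mathbf Q_\gamma}|\mathfrak B|+b^4\gtrsim\Delta$.*

*Proof.* Take $f=1$, $\mu_0=0$, $\mu_1=x_1$, and $\pi=(1+u)/2$. In each case below, $u$ is a sum of two waves with frequencies of order $1/\ell$ and amplitude $\delta=\eta\ell^\gamma$, where $\ell\in\{a,b\}$. For a small constant $\eta$, this distribution belongs to $\mathbf Q_\gamma$. Moreover $c_1\to1/2$, so $\bar a=a(2c_1)^{1/k}$ satisfies $\bar a/a\to1$.

Here $\bar u=\kappa*u$, and (B.1) gives
$$\mathfrak B=\int\kappa\,\frac{\bar u-u}{1+\bar u}\,B=F(u)+O(a\delta^3),\qquad F(u)=\int\kappa\,(\bar u-u)B_1. \tag{C.8}$$

The function $\hat\kappa(y)=\int\kappa(x)\cos(yx_1/b)\,dx$ does not depend on $b$. As $\kappa\in W^{1,1}$, the Riemann–Lebesgue lemma gives $y\hat\kappa(y)\to0$ as $y\to\infty$. Since $\mathfrak m_2=0$, the expansions at zero are
$$\hat\kappa(y)=1+\frac{\mathfrak m_4y^4}{8k(k+2)}+O(y^6),\qquad q(y)=\frac{\mathfrak m_4y^3}{2k(k+2)}+O(y^5).$$
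Fix $y_0>0$ so small that $|q(y)|\asymp y^3$ on $(0,2y_0]$, $q'(y_0)\ne0$, $\hat\kappa(y_0)\notin\{0,1\}$, and $\hat\kappa(2y_0)\ne0$.

For $u=\delta(\cos\xi_1x_1+\sin\xi_2x_1)$, put $p_j=\hat\kappa(b\xi_j)-1$ and $q_j=q(\bar a\xi_j)$. By (B.2) and the evenness of $\kappa$,
$$F(u)=\frac{\bar a\delta^2}2\Big[\hat\kappa\big(b(\xi_2-\xi_1)\big)(p_2q_1-p_1q_2)-\hat\kappa\big(b(\xi_1+\xi_2)\big)(p_2q_1+p_1q_2)\Big]. \tag{C.9}$$

Every subsequence has a further subsequence in one of the following cases, so it suffices to treat each of them.

*Case 1: $\gamma\ge1$, or $a/b$ is bounded away from zero.* Take $\xi_1=\xi_2=y_0/b$ and $\delta=\eta b^\gamma$. Then
$$|F(u)|=\bar a\delta^2\,\big|\hat\kappa(2y_0)(\hat\kappa(y_0)-1)\,q(y_0\bar a/b)\big|\asymp\eta^2a^4b^{2\gamma-3}\asymp\eta^2\Delta.$$
The remainder in (C.8) is $O(\eta^3ab^{3\gamma})$. It is $O(b^4)$ if $\gamma\ge1$. Otherwise it is $O(\eta^3\Delta)$, which is dominated for small $\eta$.

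*Case 2: $\gamma<1$, $a/b\to0$, and $a^{1+3\gamma}=O(a^{2+2\gamma}/b)$.* Take $\xi_1=y_0/a$, $\xi_2=\xi_1+y_0/b$, and $\delta=\eta a^\gamma$. Then $p_j=-1+o(a/b)$ and $\hat\kappa(b(\xi_1+\xi_2))=o(a/b)$. The bracket in (C.9) equals
$$\hat\kappa(y_0)(q_2-q_1)+o(a/b)=\big(\hat\kappa(y_0)\,y_0q'(y_0)+o(1)\big)\,a/b.$$
Thus $|F(u)|\asymp\eta^2a^{2+2\gamma}/b\asymp\eta^2\Delta$. The remainder is $O(\eta^3a^{1+3\gamma})$, which is dominated for small $\eta$.

*Case 3: $\gamma<1$ and $a^{2+2\gamma}/b=o(a^{1+3\gamma})$.* Take the wave of Lemma B.1 with $\xi=y_1/a$ and $\delta=\eta a^\gamma$. For a function $G$ of $x_1$ with period $O(a)$, one integration by parts gives
$$\int\kappa G=\langle G\rangle+O(\|G\|_\infty\,a/b).$$
In particular, $\|\bar u\|_\infty\lesssim\delta a/b$. The first equality in (C.8) therefore yields
$$\mathfrak B=-\langle uB\rangle+O(\delta^2a^2/b).$$
By Lemma B.1, $|\mathfrak B|\gtrsim a^{1+3\gamma}\asymp\Delta$. ∎

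### C.4 Proofs of the Main Statements

*Proof of Theorem 4.1.* Note that $a^{2+2\gamma_1}\le b\Delta+b^4$. The upper bound follows from Lemmas C.1–C.3. Let $\mathcal R$ denote the supremum in (4.2).

I first show that $\mathcal R\gtrsim\sigma$. Take $f=1$, $\pi=1/2$, $\mu_0=\mu_1=0$, and independent standard normal errors. Write $\hat\tau=\sum_lv_lY_l$, where the $v_l$ depend only on covariates and treatments. Unless the zero convention applies, adding a constant to all treated responses adds that constant to $\hat\tau$. Hence $\sum_lv_lW_l=1$.

Let $K_{il}$ be the weight of $Y_l$ in the outcome regressions evaluated at $X_i$. Then $\sum_l|K_{il}|\lesssim1$ and
$$\sum_l|v_l||X_l|\lesssim\sum_i|K_i|\Big(|X_i|+\sum_l|K_{il}||X_l-X_i|\Big).$$
The inner sum is bounded by a combination of subsample averages of nearest neighbor distances. Its second moment given $X_i$ is thus $O(a^2)$. By (C.3), the right side has expectation $O(b)$.

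By Markov's inequality, there are constants $C,C'$ such that the following all hold with probability at least $1/2$:

- the zero convention does not apply;
- $\sum_l|v_l||X_l|\le Cb$;
- at most $C'n/s$ observations lie in $\mathbb B(0,2Cb)$.

On this event, the $|v_l|$ of the observations in that ball sum to at least $1/2$. Hence $\sum_lv_l^2\gtrsim s/n$, and conditional normality gives $\mathcal R\gtrsim\sigma$.

Next take $f=1$, $\pi=1/2$, $\mu_0=0$, and $\mu_1=c|x|^4$ on $\mathcal X$, extended with a smooth cutoff and with $c$ small. Then $\mathfrak B_n=0$, so the proof of Lemma C.1 gives $\mathbb E|\hat\tau-\hat\tau^\circ|\lesssim\sigma$. By Lemma C.2, $b^4\lesssim\mathcal R+\sigma\lesssim\mathcal R$.

Finally, Lemmas C.1, C.2, and C.4 give $\Delta\lesssim\mathcal R+\sigma+b^4+b\Delta$. Since $b\to0$, it follows that $\Delta\lesssim\mathcal R$. ∎

*Proof of Corollary 4.2.* If $t=s$, the order in (4.2) is $(nb^k)^{-1/2}+b^{1+2\gamma}$. Minimizing over $b$ gives (i).

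For (ii), $\Delta$ increases in $a$, so take $a\asymp n^{-1/k}$. Balancing $b^4$ against $\sigma$ gives $b\asymp n^{-1/(k+8)}$. Balancing it against the $b$-dependent part of $\Delta$ gives $b=a^{(2+2\gamma)/5}$ for $\gamma\le1$, and $b=a^{4/(7-2\gamma)}$ for $\gamma>1$. Each balance gives a lower bound, and the larger value of $b$ attains their maximum. Including the term $a^{1+3\gamma}$ for $\gamma\le1$ proves (4.3). Solving $r=4/(k+8)$ gives (4.4). ∎

*Proof of Theorem 4.3.* Under the stated conditions, the right side of (C.2) is $o(\sigma)+o(\Delta)$. Lemma C.3 gives sufficiency, and Lemma C.4 gives necessity. ∎

*Proof of Theorem 4.4.* Use $f$, $\mu_0$, $\mu_1$, and the parametrization of $\pi$ from Lemma C.4. Let $F_\rho$ be the quadratic form in (C.8) with $b=1$ and $\bar a=\rho$.

By (A.5), the map $u\mapsto B_1$ is a convolution with an exponentially decaying kernel, as is $u\mapsto\bar u$. Thus $F_\rho$ is continuous in $\rho$, and continuous in $u$ under almost everywhere convergence with a common polynomial bound. Case 1 of Lemma C.4 shows that $F_1$ is nonzero at a bounded wave. Cutting that wave off near zero and infinity gives $v\in C_c^\infty(\mathbb R^k\setminus\{0\})$ with $F_1(v)\ne0$.

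Choose a subsequence of sample sizes whose radii $b_j$ satisfy $b_{j+1}/b_j\to0$ and make the supports of the functions $v(\cdot/b_j)$ disjoint. Set
$$u(x)=\eta\sum_jb_j^\gamma\,v(x/b_j).$$
Each summand has Hölder norm $O(\eta)$ and the supports are disjoint, so $Q\in\mathbf Q_\gamma$ for small $\eta$. Also $|u(x)|\lesssim\eta|x|^\gamma$. Taking $\eta$ small makes the constant $\rho=(2c_1)^{1/k}$ so close to one that $|F_\rho(v)|\ge|F_1(v)|/2$.

For $y\ne0$, we have $b_j^{-\gamma}u(b_jy)\to\eta v(y)$, with the common bound $C\eta|y|^\gamma$. All kernels in (C.8) decay exponentially at scale $b_j$. Its cubic remainder is therefore $O(\eta^3b_j^{1+3\gamma})$ under this bound as well. Consequently,
$$b_j^{-1-2\gamma}\mathfrak B=\eta^2F_\rho(v)+o(1)+O(\eta^3b_j^\gamma),$$
which stays away from zero for small $\eta$.

The condition on $s$ means that $\sigma=o(b^{1+2\gamma})$. Since $\gamma<3/2$, Lemmas C.1 and C.2 give $\hat\tau-\tau(0)=\mathfrak B+o_p(b^{1+2\gamma})$. This proves (4.6). ∎

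## D Proofs for Results in Section 5

*Proof of Theorem 5.1.* Use the matching profile, $a=(Vn)^{-1/k}$, and $\lambda=f\pi_w$. Extend $\varphi$ by zero outside $\mathcal X$. Conditioning on $(X_i,W_i)$ gives
$$\mathbb E\hat\theta-\theta=\sum_w(2w-1)\int\varphi f\,(1-\pi_w)B_n^w+O(e^{-cn}). \tag{D.1}$$
By (A.2), replacing $B_n^w$ by $B^w$ costs $O(a^2)$ in part (i) and $O(a^{3+\gamma})$ in part (ii).

*Upper bounds.* For $\gamma=0$, use $|B^w|\lesssim a$. For $0<\gamma\le1$, the weight in (D.1) is $\phi_0+\phi_1\lambda$ with $\phi_0=\varphi f$ and $\phi_1=-\varphi$.

In part (i), apply Lemma A.3(a) to mollifications of $\mathbb 1_{\mathcal X}$, which are bounded in $W^{1,1}$, and pass to the limit. This gives $O(a^2+a^{1+3\gamma})$. For $\gamma>1$, use $\mathbf Q_\gamma\subset\mathbf Q_1$.

In part (ii), apply Lemma A.3(b) with $b=1$. The result is $O(a^{1+3\gamma})$, since $1+3\gamma\le2+2\gamma\le3+\gamma$.

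*The cubic lower bound.* Take $f=1$, $\mu_0=0$, $\mu_1=x_1$, and $\pi=(1+u)/2$. Let $u$ be the wave of Lemma B.1 with $\bar a=2^{1/k}a$, $\xi=y_1/\bar a$, and $\delta=\eta a^\gamma$. The function $(1-\pi)B^1$ has period $O(a)$, supremum $O(a^{1+\gamma})$, and mean $-\langle uB^1\rangle/2$. Hence
$$\int\varphi(1-\pi)B^1=-\tfrac12\langle uB^1\rangle\int\varphi+\text{error}.$$
For $\varphi=\mathbb 1_{\mathcal X}$, the error comes from one incomplete period and is $O(a^{2+\gamma})$. In part (ii), two integrations by parts bound it by $O(a^{3+\gamma})$.

By Lemma B.1, the main term has absolute value at least $ca^{1+3\gamma}$. It dominates all errors when $\gamma<1/3$ in part (i), and when $\gamma<1$ in part (ii). No condition on $\mathfrak m_2$ was used.

*The lower bound $a^2$ in part (i).* Take $f=1$ and $\mu_0=0$. Let $\pi-1/2$ and $\mu_1$ be smooth and compactly supported in the interior of $\mathcal X$. Near $\partial\mathcal X$, both $B_n^1$ and $B^1$ are then exponentially small, so the replacement in (D.1) costs $o(a^2)$. Equations (A.3), (A.4), and (A.6) give
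$$B^1=\frac{\mathfrak m_2a^2}k\,\pi^{-2/k}\Big(\frac{\nabla\mu_1\cdot\nabla\pi}\pi+\frac12\operatorname{tr}\nabla^2\mu_1\Big)+O(a^3).$$
After integration by parts, the bias is
$$\frac{\mathfrak m_2a^2}k\int\nabla\mu_1\cdot\nabla[\Xi(\pi)]+o(a^2),$$
where $\Xi(1/2)=0$ and
$$\Xi'(y)=(1-y)y^{-1-2/k}-\tfrac12\big((1-y)y^{-2/k}\big)'>0.$$
Choose $\pi-1/2$ small and nonzero, and let $\mu_1$ be a small positive multiple of $\Xi(\pi)$. The integral is then positive, so $\beta_n\gtrsim a^2$. ∎

*Proof of Remark 1.* For the modified estimator, the weight $\varphi f(1-\pi_w)$ in (D.1) becomes $f\mathbb 1_{\mathcal X}$. Apply Lemma A.3(a) with $\gamma=0$ and $\phi_1=0$, mollifying as above. The bound is $O(a^2)$. ∎
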